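\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\sc An Elementary Proof of the Density Estimation Rate
in the Noisy Independent Factor Analysis Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit density estimation in the noisy independent factor analysis
(IFA) model, in which the number of factors, their distributions and
the mixing matrix are all unknown. Amato, Antoniadis, Samarov and
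Tsybakov showed that a mirror averaging aggregate of product kernel
estimators has mean integrated squared error of order
$(\log n)^{1/2}/n$ on every ball, in any dimension $d$. We give a short
proof of their theorem, for the same estimator and under the same
moment condition. One convolution identity for the empirical
characteristic function controls the candidate estimators, and the
aggregation step reduces to a geometric series. The only outside
results needed are Plancherel's theorem and Weyl's eigenvalue
inequality. The proof also gives the bound on the whole of $\RR^d$,
with no further assumption.
\end{abstract}

\section{Introduction}

Nonparametric density estimators lose accuracy quickly as the dimension
grows, and structural assumptions are the usual remedy. Independence is
one of the most effective. If the coordinates of an observation are
independent in some basis, the problem splits into one-dimensional
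problems, and the main question is how much it costs to learn the
basis.

Samarov and Tsybakov (2004) showed that the one-dimensional rate is
attainable in noiseless independent component analysis. The independent
factor analysis (IFA) model of Attias (1999) allows for noise and for
fewer factors than observed variables. For this model Amato,
Antoniadis, Samarov and Tsybakov (2009), henceforth AAST, build one
product kernel estimator along the sample principal axes for each
possible number of factors. They combine these candidates by mirror
averaging. Their main result, Theorem~1, bounds the quadratic risk of
the aggregate on a ball by $\mathcal{O}((\log n)^{1/2}/n)$.

The proof of AAST, which we cite in its arXiv version, is the only one
we know of. It first treats a known mixing matrix and then passes to an
estimated one. It rests on four outside results: the inequality of
Hoeffding (1963) for $U$-statistics, to bound $L_2$-norms; a maximal
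inequality of Ibragimov and Has'minskii (1981), to bound sup-norms; a
perturbation lemma of Kneip and Utikal (2001); and the sharp oracle
inequality of Juditsky, Rigollet and Tsybakov (2008).

The proof given here uses none of the four. It is based on two
observations. First, independence makes the \emph{product} of all $d$
coordinates of an observation have a finite fourth moment. Together
with the Cauchy--Schwarz inequality, this bounds the increments of the
empirical characteristic function uniformly. That single bound controls
the $L_2$-norms, the sup-norms and the effect of estimating the axes.
It also accounts for the fact that the axes and the kernel estimators
come from the same data, a point at which AAST refer back to their
argument for fixed axes. Second, a rate of convergence does not require
a sharp oracle inequality. It is enough that the expected weight of a
poor candidate decays geometrically.

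Several ingredients are borrowed. The estimator, the use of
Plancherel's theorem and the telescoping of products are from AAST.
Controlling a function by derivatives of order at most one in each
variable is a classical device in numerical integration (Hlawka 1961;
Zaremba 1968). Uniform bounds for empirical characteristic functions
are usually derived from entropy bounds (Neumann and Rei\ss{} 2009;
Belomestny and Trabs 2015). Our eigenvector estimate is the simplest
case of the argument of Davis and Kahan (1970). Exponential moments of
score differences are also central in Juditsky et al.\ (2008); we apply
them to one weight at a time, as in the textbook proof of posterior
consistency on a finite parameter set. In other settings, kernel
estimators based on estimated principal components have been studied by
Biau and Mas (2010) and by Chakraborty and Dunson (2026). Kubal,
Campbell and Robeva (2024) estimate a product density using separate
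samples for the axes and the marginals.

Section~\ref{sec:model} defines the estimator and states the results.
Section~\ref{sec:class} recalls their consequence for classification.
The proofs are in the Appendix.

\section{Density estimation in the noisy IFA model}\label{sec:model}

Let $\bX_1,\dots,\bX_n$ be independent copies of the random vector
\begin{equation}\label{model}
\bX=A\bS+\boldsymbol{\epsilon}\in\RR^d,\qquad d\ge2 .
\end{equation}
The matrix $A$ has orthonormal columns $\ba_1,\dots,\ba_m$, the
components of $\bS$ are independent and centered, and
$\boldsymbol{\epsilon}\sim N_d(0,\sigma^2\mathbf{I}_d)$ is independent
of $\bS$. As in the theorem of AAST, the variance $\sigma^2>0$ and a
bound $M$ with $1\le m\le M\le d$ are given, while $m$, $A$ and the law
of $\bS$ are unknown. We assume that
\begin{description}
\item[(C1)] $\EE\|\bX\|^4<\infty$, and the $m$ largest eigenvalues of
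the covariance matrix $\Sigma$ of $\bX$ are simple.
\end{description}

Number the factors by decreasing variance, and complete the columns of
$A$ to an orthonormal basis $\ba_1,\dots,\ba_d$. Then
$\Sigma\ba_j=\lambda_j\ba_j$ with $\lambda_1\ge\dots\ge\lambda_d$, and
the variables $\ba_j^T\bX$ are independent. Write $g_j$ for the density
of $\ba_j^T\bX$ and $\phi$ for the $N(0,\sigma^2)$ density. The density
of $\bX$ is
\begin{equation}\label{p}
p(\bx)=\prod_{j\le m}g_j(\ba_j^T\bx)\prod_{j>m}\phi(\ba_j^T\bx).
\end{equation}
Each $g_j$ is a mixture of translates of $\phi$. Hence
$\|g_j\|_2^2\le\|g_j\|_\infty\le\phi(0)$ and
$\|p\|_2^2\le\|p\|_\infty\le L_0:=(2\pi\sigma^2)^{-d/2}$.

We now recall the estimator of AAST. The data are divided into
subsamples ${\cal D}_1$ and ${\cal D}_2$ of sizes $n_1$ and
$n_2=n-n_1$. The sizes and the bandwidth $h$ satisfy, for some
constants $c,c_0>0$,
\begin{description}
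\item[(C2)] $n_2=[cn/\sqrt{\log n}]$ \ and \
$c_0(\log n_1)^{-1/2}\le h\le\sigma(\log n_1)^{-1/2}$.
\end{description}
Let $\bb_1,\dots,\bb_d$ be orthonormal eigenvectors of the sample
covariance matrix $\hat\Sigma$ of ${\cal D}_1$, with eigenvalues
$\hat\lambda_1\ge\dots\ge\hat\lambda_d$. With $K(y)=\sin y/(\pi y)$,
put
\begin{equation}\label{pk}
\hat g_j(y)=\frac1{n_1h}\sum_{\bX_r\in{\cal D}_1}
K\Big(\frac{y-\bb_j^T\bX_r}{h}\Big),\qquad
\hat p_k(\bx)=\prod_{j\le k}\hat g_j(\bb_j^T\bx)
\prod_{j>k}\phi(\bb_j^T\bx)
\end{equation}
for $k=1,\dots,M$. This is formula (9) of AAST, with its Gaussian
factor written in the basis $\bb_1,\dots,\bb_d$. The first proposition
says that all the candidates are bounded on average, and that the one
with the right number of factors is accurate.

\begin{prop}\label{prop1}
Under {\rm (C1)} and {\rm (C2)},
\[
\EE\max_{k\le M}\big(\|\hat p_k\|_\infty+\|\hat p_k\|_2^2\big)
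=\mathcal{O}(1),\qquad
\EE\|\hat p_m-p\|_2^2=\mathcal{O}\Big(\frac{(\log n)^{1/2}}{n}\Big).
\]
\end{prop}

The candidates are aggregated on a Borel set $B\subseteq\RR^d$. Write
$\|f\|_{2,B}^2=\int_Bf^2$, and set
\[
f_k(\bx)=\hat p_k(\bx)I\{\bx\in B\},\qquad
u_k(\bx)=\|f_k\|_2^2-2f_k(\bx),
\]
and $\hat L=\max(L_0,\|f_1\|_\infty,\dots,\|f_M\|_\infty)$. Let
$\bX_1',\dots,\bX_{n_2}'$ be the elements of ${\cal D}_2$. Choose any
probability vector $(\theta_1^{(0)},\dots,\theta_M^{(0)})$ and, for
$\ell\ge1$ and a parameter $\beta>0$, put
\begin{equation}\label{weights}
\theta_k^{(\ell)}=
\frac{\exp\big(-\beta^{-1}\sum_{r=1}^{\ell}u_k(\bX_r')\big)}
{\sum_{j=1}^M\exp\big(-\beta^{-1}\sum_{r=1}^{\ell}u_j(\bX_r')\big)} .
\end{equation}
The mirror averaging aggregate is
\begin{equation}\label{agg}
\tilde p_n=\sum_{k=1}^M\tilde\theta_kf_k,\qquad
\tilde\theta_k=\frac1{n_2}\sum_{\ell=0}^{n_2-1}\theta_k^{(\ell)} .
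\end{equation}

\begin{prop}\label{prop2}
Let $\beta=12\hat L$ and $R_k=\|f_k-p\|_{2,B}^2$, and let $\EE_2$
denote expectation given ${\cal D}_1$. Then
\[
\EE_2\|\tilde p_n-p\|_{2,B}^2\le5R_m+\frac{3\beta M+\max_kR_k}{n_2}.
\]
\end{prop}

Together the two propositions give the main result. When $B$ is a ball,
it is Theorem~1 of AAST.

\begin{theo}\label{th1}
Assume {\rm (C1)} and {\rm (C2)} in model (\ref{model}), and let
$\beta=12\hat L$. Then, as $n\to\infty$,
\begin{equation}\label{rate}
\EE\|\tilde p_n-p\|_{2,B}^2
=\mathcal{O}\Big(\frac{(\log n)^{1/2}}{n}\Big)
\end{equation}
uniformly over Borel sets $B\subseteq\RR^d$. In particular,
(\ref{rate}) holds for every Euclidean ball and for $B=\RR^d$.
\end{theo}

{\bf Remarks}.

1. AAST state the theorem for $\Sigma$ with distinct eigenvalues.
Condition (C1) asks this of the first $m$ only, as does the discussion
preceding their theorem; the remaining eigenvalues all equal
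$\sigma^2$. The factors need not have densities, and any number of them
may be Gaussian. AAST indicate an extension to $\RR^d$ under additional
assumptions on the factor densities. None are needed here.

2. AAST write $h\asymp(\log n)^{-1/2}$. They take
$h=\sigma(4\log n)^{-1/2}$ in their proofs and $h=\sigma(\log n)^{-1/2}$
in their simulations, and (C2) covers both choices. The upper bound in
(C2) only makes a necessary restriction explicit: if
$h=c_1(\log n)^{-1/2}$ with any $c_1>\sigma$, then (\ref{rate}) can
fail, even on a ball. An example is given at the end of the Appendix.

3. Corollary 5.7 of Juditsky et al.\ (2008) has leading constant $1$
and remainder $\beta(\log M)/n_2$, so it is sharper than
Proposition~\ref{prop2}. Since $M\le d$ is fixed, the difference
affects only the constant in (\ref{rate}). As in AAST, that constant
may depend on $d$ and on the law of $\bX$.

\section{Application to plug-in classification}\label{sec:class}

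The classification bound of AAST follows from Theorem~\ref{th1} by
their argument, which we recall. Suppose that $J$ classes have prior
probabilities $\pi_j$ and densities $p^{(j)}$ as in Theorem~\ref{th1}.
Let $\tilde p^{(j)}$ be the aggregates built from samples whose sizes
are of order $n$. At a point $\bx$, the Bayes label $j^*$ maximizes
$\pi_jp^{(j)}(\bx)$ and the plug-in label $\hat\jmath$ maximizes
$\pi_j\tilde p^{(j)}(\bx)$. Therefore
\[
\pi_{j^*}p^{(j^*)}(\bx)-\pi_{\hat\jmath}\,p^{(\hat\jmath)}(\bx)
\le\sum_{j=1}^J\pi_j|\tilde p^{(j)}(\bx)-p^{(j)}(\bx)| .
\]
The excess risk on $B$ is the expected integral of the left side over
$B$. If $B$ has finite volume, (\ref{rate}) and the Cauchy--Schwarz
inequality show that it is $\mathcal{O}((\log n)^{1/4}/\sqrt n)$.

\section{Conclusions}

We have derived the theorem of AAST from second and fourth moments of
sample means and from a geometric series. Independence of the factors
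enters twice. It reduces the density to one-dimensional pieces, and it
supplies the mixed moment that allows the empirical characteristic
function to be evaluated along data-dependent directions. Since the
candidates are analyzed through their Fourier transforms, the
restriction to a ball plays no role.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX: PROOFS}

Put $T=1/h\asymp(\log n)^{1/2}$, and take $n$ so large that $T\ge1$ and
$n_1\ge n/2$. The letter $C$ denotes constants that depend on neither
$n$ nor $B$. We use $\ba_1,\dots,\ba_d$ as the coordinate basis, so
that $\bX$ has independent coordinates.

For a complex-valued function $f$ of $\bx$, let
$\nu(f)=n_1^{-1}\sum_{\bX_r\in{\cal D}_1}f(\bX_r)-\EE f(\bX)$.
Expanding the second and fourth powers of a sum of independent centered
variables gives
\begin{equation}\label{mom}
\EE|\nu(f)|^2\le\frac Cn\,\EE|f(\bX)|^2,\qquad
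\EE|\nu(f)|^4\le\frac C{n^2}\,\EE|f(\bX)|^4 .
\end{equation}
The characteristic function of $\bX$ is
\begin{equation}\label{chf}
\varphi(\bu)=e^{-\sigma^2\|\bu\|^2/2}\,\psi(A^T\bu),
\end{equation}
where $\psi$, the characteristic function of $\bS$, is bounded by $1$
and Lipschitz with constant $\EE\|\bS\|$. Let $\hat\varphi$ be the
empirical characteristic function of ${\cal D}_1$, and let
$Z(\bu)=\hat\varphi(\bu)-\varphi(\bu)=\nu(e^{i\bu^T\bx})$.

\begin{lemma}\label{lem}
There is a random variable $V\ge0$ with $\EE V^2\le CT^{2d}/n^2$ such
that
\[
|Z(\bu)-Z(\bv)|^2\le V\|\bu-\bv\|\qquad
\mbox{for all }\ \|\bu\|,\|\bv\|\le T .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem}}.
Let $\eta(\bs)=\prod_je^{-s_j}I\{s_j\ge0\}$ and
$\rho(\bx)=\prod_j(1+ix_j)$. Since
$\int\eta(\bs)e^{-i\bs^T\bx}d\bs=1/\rho(\bx)$, we have
$e^{i\bu^T\bx}=\int\eta(\bu-\bs)\rho(\bx)e^{i\bs^T\bx}d\bs$. By
independence, $\EE|\rho(\bX)|^4=\prod_j\EE(1+(\ba_j^T\bX)^2)^2$ is
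finite. Applying $\nu$ to the last identity and using (\ref{mom}), we
get
\[
Z(\bu)=\int\eta(\bu-\bs)Y(\bs)\,d\bs,\qquad
Y(\bs):=\nu\big(\rho(\bx)e^{i\bs^T\bx}\big),\qquad
\sup_{\bs}\EE|Y(\bs)|^4\le\frac C{n^2}.
\]
Put $D(\bs)=|\eta(\bu-\bs)-\eta(\bv-\bs)|$. A shift by $t$ in one
coordinate changes $\eta$ by $2(1-e^{-|t|})\le2|t|$ in $L_1$, so
$\int D\le2\sqrt d\,\|\bu-\bv\|$. For $\|\bu\|,\|\bv\|\le T$, both
$\eta(\bu-\bs)$ and $\eta(\bv-\bs)$ lie between $0$ and
$w(\bs):=\prod_j\min(1,e^{s_j+T})I\{s_j\le T\}$, so $D\le w$. By the
Cauchy--Schwarz inequality,
\[
|Z(\bu)-Z(\bv)|^2\le\int D\cdot\int D|Y|^2\le V\|\bu-\bv\|,\qquad
V:=2\sqrt d\int w|Y|^2 .
\]
Since $\int w=(2T+1)^d$, the same inequality gives
$\EE V^2\le4d\int w\cdot\int w\,\EE|Y|^4\le CT^{2d}/n^2$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop1}}.

{\it Step 1: the axes.} As $K$ and $\phi$ are even, $\hat p_k$ does not
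depend on the signs of the $\bb_j$. We may thus assume
$\ba_j^T\bb_j\ge0$. For $j\le m$, let
$\gamma_j=\min_{l\ne j}|\lambda_l-\lambda_j|$, which is positive by
(C1). Weyl's inequality states that
$|\hat\lambda_j-\lambda_j|\le\|\hat\Sigma-\Sigma\|$, where the norm is
the spectral norm. Since
$(\Sigma-\lambda_j\mathbf{I}_d)\bb_j
=(\Sigma-\hat\Sigma)\bb_j+(\hat\lambda_j-\lambda_j)\bb_j$, it yields
\[
\tfrac12\|\bb_j-\ba_j\|^2\le1-(\ba_j^T\bb_j)^2
=\sum_{l\ne j}(\ba_l^T\bb_j)^2
\le\frac{\|(\Sigma-\lambda_j\mathbf{I}_d)\bb_j\|^2}{\gamma_j^2}
\le\frac{4\|\hat\Sigma-\Sigma\|^2}{\gamma_j^2}.
\]
The entries of $\hat\Sigma-\Sigma$ are $\nu(x_jx_l)-\nu(x_j)\nu(x_l)$.
Hence, by (\ref{mom}) and (C1),
\begin{equation}\label{delta}
\EE\delta^2\le C/n,\qquad\mbox{where }\
\delta:=\max_{j\le m}\|\bb_j-\ba_j\| .
\end{equation}

{\it Step 2: the size of the candidates.} For the sinc kernel,
$\hat g_j(y)=\frac1{2\pi}\int_{-T}^Te^{-ity}\hat\varphi(t\bb_j)\,dt$.
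We have $|\hat\varphi|\le1$, and Lemma~\ref{lem} with $\bv=0$ gives
$|\hat\varphi(t\bb_j)|\le e^{-\sigma^2t^2/2}+(TV)^{1/2}$ for
$|t|\le T$. So, for every $j\le M$,
\[
\max\big(\|\hat g_j\|_\infty,\|\hat g_j\|_2^2\big)
\le\frac1{2\pi}\int_{-T}^T|\hat\varphi(t\bb_j)|\,dt
\le\min\big(T,\ \phi(0)+(T^3V)^{1/2}\big).
\]
In the orthonormal coordinates $y_j=\bb_j^T\bx$, the function
$\hat p_k$ is a product of functions of separate variables, so its
norms are the products of theirs. Thus
$\max_k(\|\hat p_k\|_\infty+\|\hat p_k\|_2^2)$ is at most $C$ on the
event ${\cal A}=\{T^3V\le1\}$, and at most $CT^d$ always. By Markov's
inequality,
\begin{equation}\label{bad}
T^d\,\PP({\cal A}^c)\le T^{d+6}\,\EE V^2\le CT^{3d+6}/n^2\le C/n .
\end{equation}
This proves the first assertion.

{\it Step 3: one factor.} Let $j\le m$. By Plancherel's theorem,
\begin{equation}\label{planch}
2\pi\|\hat g_j-g_j\|_2^2
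=\int_{-T}^T|\hat\varphi(t\bb_j)-\varphi(t\ba_j)|^2dt
+\int_{|t|>T}|\varphi(t\ba_j)|^2dt .
\end{equation}
By (\ref{chf}) and (C2), the second integral is at most
$Ce^{-\sigma^2T^2}\le C/n$. Also by (\ref{chf}),
$|\varphi(t\bb_j)-\varphi(t\ba_j)|
\le C|t|e^{-\sigma^2t^2/2}\delta\le C\delta$. Lemma~\ref{lem} holds for
all $\bu,\bv$ simultaneously, so it applies at the random point
$t\bb_j$. For $|t|\le T$ we obtain
\begin{align*}
|\hat\varphi(t\bb_j)-\varphi(t\ba_j)|
&\le|Z(t\ba_j)|+|Z(t\bb_j)-Z(t\ba_j)|
+|\varphi(t\bb_j)-\varphi(t\ba_j)|\\
&\le|Z(t\ba_j)|+(TV\delta)^{1/2}+C\delta .
\end{align*}
Each of the last three terms has mean square at most $C/n$. For the
first this is (\ref{mom}), and for the third it is (\ref{delta}). For
the second,
\[
T\,\EE(V\delta)\le T(\EE V^2\,\EE\delta^2)^{1/2}
\le CT^{d+1}n^{-3/2}\le C/n .
\]
Integrating over $[-T,T]$ gives
\begin{equation}\label{one}
\EE\|\hat g_j-g_j\|_2^2\le CT/n .
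\end{equation}

{\it Step 4: the product.} Let $q$ be the function (\ref{p}) with every
$\ba_j$ replaced by $\bb_j$. It is the density in model (\ref{model})
with mixing matrix $\hat A=(\bb_1,\dots,\bb_m)$, so its Fourier
transform is (\ref{chf}) with $\hat A$ in place of $A$. Since $\psi$ is
Lipschitz,
\begin{equation}\label{rot}
\|q-p\|_2^2\le C\delta^2\int\|\bu\|^2e^{-\sigma^2\|\bu\|^2}d\bu
\le C\delta^2 .
\end{equation}
Now pass from $\hat p_m$ to $q$ by replacing $\hat g_j$ with $g_j$, one
index at a time. On ${\cal A}$ all the one-dimensional factors have
$L_2$-norm at most $C$, so
$\|\hat p_m-q\|_2\le C\sum_{j\le m}\|\hat g_j-g_j\|_2$ there. On
${\cal A}^c$ we use $\|\hat p_m-p\|_2^2\le CT^d$. By (\ref{delta}),
(\ref{bad}), (\ref{one}) and (\ref{rot}),
\[
\EE\|\hat p_m-p\|_2^2
\le C\sum_{j\le m}\EE\|\hat g_j-g_j\|_2^2+C\,\EE\delta^2
+CT^d\,\PP({\cal A}^c)\le CT/n .
\]
This is the second assertion. \hfill$\Box$

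\medskip
\noindent{\bf Proof of Proposition \ref{prop2}}.
Fix ${\cal D}_1$ and $k$, and let $\bX$ be independent of ${\cal D}_1$.
Since $\EE_2u_k(\bX)=R_k-\|p\|_{2,B}^2$, we can write
\[
u_m(\bX)-u_k(\bX)=R_m-R_k+2\xi,\qquad
\xi=(f_k-f_m)(\bX)-\EE_2(f_k-f_m)(\bX).
\]
Here $|2\xi/\beta|\le8\hat L/\beta<1$. As $p\le\hat L$, we also have
$\EE_2\xi^2\le\hat L\|f_k-f_m\|_{2,B}^2\le2\hat L(R_k+R_m)$. Put
$\Delta_k=R_k-5R_m$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and
the choice $\beta=12\hat L$ give
\[
\EE_2\,e^{(u_m(\bX)-u_k(\bX))/\beta}
\le\exp\Big(\frac{R_m-R_k}{\beta}
+\frac{8\hat L(R_k+R_m)}{\beta^2}\Big)=e^{-\Delta_k/(3\beta)} .
\]
Keep only the term $j=m$ in the denominator of (\ref{weights}). By
independence, $\EE_2\theta_k^{(\ell)}\le e^{-\ell\Delta_k/(3\beta)}$
for $\ell\ge1$. Since $\sum_{\ell\ge1}e^{-\ell y}\le1/y$ for $y>0$, it
follows that
\[
\Delta_k\sum_{\ell=1}^{n_2-1}\EE_2\theta_k^{(\ell)}\le3\beta
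\]
when $\Delta_k>0$, and this is trivial when $\Delta_k\le0$. For
$\ell=0$ we use $\sum_k\Delta_k\theta_k^{(0)}\le\max_kR_k$. By
convexity of the squared norm,
\[
\EE_2\|\tilde p_n-p\|_{2,B}^2\le\sum_kR_k\,\EE_2\tilde\theta_k
=5R_m+\sum_k\Delta_k\,\EE_2\tilde\theta_k
\le5R_m+\frac{3\beta M+\max_kR_k}{n_2},
\]
as claimed. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th1}}.
For every $B$ we have $\beta\le12(L_0+\max_k\|\hat p_k\|_\infty)$ and
$R_k\le\|\hat p_k-p\|_2^2\le2\|\hat p_k\|_2^2+2L_0$. Taking
expectations in Proposition~\ref{prop2} and applying
Proposition~\ref{prop1} and (C2), we get
\[
\EE\|\tilde p_n-p\|_{2,B}^2
\le5\,\EE\|\hat p_m-p\|_2^2+\frac C{n_2}
\le C\,\frac{(\log n)^{1/2}}n .
\]
The theorem is proved. \hfill$\Box$

\medskip
\noindent{\bf Example for Remark 2} (not used above).
Let $h=c_1(\log n)^{-1/2}$ with $c_1>\sigma$. Take $d=2$, $m=M=1$,
$B=\{\|\bx\|\le2\}$, and a Gaussian factor such that $g_1$ is the
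$N(0,\tau^2)$ density with $\sigma<\tau<c_1$. Then
$\tilde p_n=\hat p_1$ on $B$. Let
\[
z(y)=\frac1\pi\int_T^\infty\cos(ty)\,e^{-\tau^2t^2/2}dt
\]
be the part of $g_1$ with frequencies above $T$. The upper bound on $h$
was used only for the second integral in (\ref{planch}). So we still
have $\EE\|\hat g_1-g_1+z\|_2^2+\EE\|q-p\|_2^2\le CT/n$. For
$|y|\le1/(2T)$ we have $\cos(ty)\ge1/2$ on $[T,2T]$, whence
\[
\pi z(y)\ge\tfrac12e^{-\tau^2(T+1)^2/2}-Ce^{-2\tau^2T^2} .
\]
It follows that $\int_{-1}^1z^2\ge n^{-\tau^2/c_1^2+o(1)}$, which is of
larger order than $T/n$. The ball $B$ contains the square
$\{|\bb_1^T\bx|\le1,\ |\bb_2^T\bx|\le1\}$, so
$\|\hat p_1-q\|_{2,B}^2\ge C^{-1}\int_{-1}^1(\hat g_1-g_1)^2$. By the
triangle inequality,
$\EE\|\tilde p_n-p\|_{2,B}^2\ge n^{-\tau^2/c_1^2+o(1)}$, and
(\ref{rate}) fails. \hfill$\Box$

\section*{References}

\begin{description}
\footnotesize

\item Amato, U., Antoniadis, A., Samarov, A., and Tsybakov, A.~B.\
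(2009), ``Noisy independent factor analysis model for density
estimation and classification,'' arXiv:0906.2885. Journal version:
{\it Electronic Journal of Statistics}, 4 (2010), 707--736.

\item Attias, H.\ (1999), ``Independent factor analysis,'' {\it Neural
Computation}, 11, 803--851.

\item Belomestny, D., and Trabs, M.\ (2015), ``Low-rank diffusion
matrix estimation for high-dimensional time-changed L\'evy processes,''
arXiv:1510.04638.

\item Biau, G., and Mas, A.\ (2010), ``PCA-kernel estimation,''
arXiv:1003.5089.

\item Chakraborty, S., and Dunson, D.\ (2026), ``Factor-assisted
density estimation: when ambient dimension enables oracle rates,''
arXiv:2610.20944.

\item Davis, C., and Kahan, W.~M.\ (1970), ``The rotation of
eigenvectors by a perturbation.\ III,'' {\it SIAM Journal on Numerical
Analysis}, 7, 1--46.

\item Hlawka, E.\ (1961), ``Funktionen von beschr\"ankter Variation in
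der Theorie der Gleichverteilung,'' {\it Annali di Matematica Pura ed
Applicata}, 54, 325--333.

\item Hoeffding, W.\ (1963), ``Probability inequalities for sums of
bounded random variables,'' {\it Journal of the American Statistical
Association}, 58, 13--30.

\item Ibragimov, I.~A., and Has'minskii, R.~Z.\ (1981), {\it
Statistical Estimation: Asymptotic Theory}, New York: Springer.

\item Juditsky, A., Rigollet, P., and Tsybakov, A.~B.\ (2008),
``Learning by mirror averaging,'' {\it The Annals of Statistics}, 36,
2183--2206.

\item Kneip, A., and Utikal, K.\ (2001), ``Inference for density
families using functional principal component analysis,'' {\it Journal
of the American Statistical Association}, 96, 519--542.

\item Kubal, S., Campbell, C., and Robeva, E.\ (2024), ``Log-concave
density estimation with independent components,'' arXiv:2401.01500.

\item Neumann, M.~H., and Rei\ss, M.\ (2009), ``Nonparametric
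estimation for L\'evy processes from low-frequency observations,''
{\it Bernoulli}, 15, 223--248.

\item Samarov, A., and Tsybakov, A.~B.\ (2004), ``Nonparametric
independent component analysis,'' {\it Bernoulli}, 10, 565--582.

\item Zaremba, S.\ (1968), ``Some applications of multidimensional
integration by parts,'' {\it Annales Polonici Mathematici}, 21, 85--96.

\end{description}

\end{document}
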